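# Approximation schemes for three-dimensional assignment problems in the plane and in 3-space

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the three-dimensional assignment problem, three sets of $n$ points must be partitioned, at minimum cost, into triples containing one point from each set. When the cost of a triple is its perimeter (problem $T\Delta$) or its perimeter minus its longest side (problem $S\Delta$), a heuristic of Crama and Spieksma stays within a factor $\frac43$ of the optimum in every metric space. We replace $\frac43$ by $1+\epsilon$ for points of $\mathbb R^d$, with $d$ fixed. The result holds for $T\Delta$ under every norm, and for $S\Delta$ under the Euclidean norm (under every norm if $d=2$). The algorithm is deterministic and runs in time $n^{O(1)}\exp(\epsilon^{-O(1)}(\log n)^{(d-1)/2})$. It is therefore a polynomial-time approximation scheme in 3-space, an efficient one in the plane, and a quasi-polynomial one for $d\ge4$.

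**Keywords:** Three-dimensional assignment; approximation schemes; geometric optimization; dynamic programming

## 1. Introduction

An instance of the axial three-dimensional assignment problem consists of disjoint $n$-element sets $I,J,K$ and a cost $c(\tau)$ for every triple $\tau=(\tau_1,\tau_2,\tau_3)\in I\times J\times K$. A feasible solution is a partition of $I\cup J\cup K$ into $n$ such triples, and OPT is the least total cost of a feasible solution. An algorithm is *$\epsilon$-approximate* if its solution never costs more than $(1+\epsilon)\mathrm{OPT}$.

Crama and Spieksma (1992) studied two cases in which the elements lie in a metric space. In problem $T\Delta$ a triple costs its perimeter, and in problem $S\Delta$ the longest side is not counted. Their main result is that an $O(n^3)$ heuristic $H$, built from bipartite matchings, is $\frac13$-approximate for both problems. Bandelt, Crama and Spieksma (1994) extended this approach to more than three sets.

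Here the elements are points of $\mathbb R^d$, possibly coinciding, and distances come from a norm. Problem $T\Delta$ remains NP-hard in the Euclidean plane (Spieksma and Woeginger, 1996), and in every normed plane (Ćustić, Klinz and Woeginger, 2015). The latter paper also gives an approximation scheme for *maximizing* the total perimeter. For the minimization problems we know of no published guarantee below $\frac43$, even in the Euclidean plane. We make the following assumption throughout.

**(G)** *The dimension $d\ge2$ and the norm are fixed. For $S\Delta$, either the norm is Euclidean or $d=2$.*

Under (G), we obtain a deterministic $\epsilon$-approximate algorithm with running time

$$n^{O(1)}\exp\Big(O\big(\epsilon^{-8d(d-1)}(\log n)^{(d-1)/2}\big)\Big).\tag{1}$$

Arithmetic operations and norm evaluations have unit cost, and all implicit constants depend only on $d$ and the norm. For $d=3$, the bound is $n^{O(\epsilon^{-48})}$. For $d=2$, it is at most $2^{O(\epsilon^{-32})}n^{O(1)}$.

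We use dynamic programming over the shifted dissection of Arora (1998). As in capacitated clustering, many connections may have to leave a cell. For uniform capacitated $k$-median, Cohen-Addad (2020) obtained a polynomial scheme in the plane and a quasi-polynomial one in higher dimensions. The usual analysis describes the boundary of a cell at relative resolution $\epsilon/\log n$, which takes about $(\log n)^{d-1}$ numbers. We show that a resolution of order $1/\sqrt{\log n}$ suffices if the finer detail is predicted from the solution of $H$.

Several ingredients have precedents. Treating dense regions separately is an idea used by Bartal, Gottlieb and Krauthgamer (2016). Lemma 1 is a form of the standard orthogonality of martingale differences. Lemma 2 uses the hub heuristic of Bandelt et al. (1994), and a discrete analogue of blow-up arguments for divergence-free measures (see De Philippis and Rindler, 2016). Coding with a precision that varies with the scale goes back at least to Birman and Solomjak (1967).

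Section 2 prepares the instances. Section 3 shows that some near-optimal solution is, in a suitable sense, dominated by the solution of $H$. The algorithm and the main theorem are in Section 4.

## 2. Geometric instances of $T\Delta$ and $S\Delta$

Geometry alone does not make $H$ near-optimal. In the Manhattan plane, put one element of each set at the origin, elements of $J,K$ at $(1,0)$, of $I,J$ at $(-1,0)$, and of $I,K$ at $(0,1)$. Joining each outer pair to the origin costs 6 in $T\Delta$ and 3 in $S\Delta$. But $H$ may begin by matching coinciding points, and it then pays 8 and 4. This example is modelled on the worst-case instances of Crama and Spieksma.

It suffices to reach the ratio $1+O(\epsilon)$ when $\epsilon$ is a sufficiently small power of $\frac12$. Scale the norm so that $|x|_\infty\le\|x\|\le\beta|x|_\infty$. If $n<1/\epsilon$, enumeration fits within (1).

Otherwise, let $U$ be the cost found by $H$; we may assume $U>0$. Join two points if their distance is at most $U$. No triple of cost at most $U$ meets two components of this graph. The components are thus independent instances, each of diameter at most $3nU$. Moving all points to a lattice of spacing $\epsilon U/n$ changes the cost of any solution by $O(\epsilon U)$. We may therefore assume that the points lie in $\{0,\dots,2^\Lambda-1\}^d$, where $\Lambda=\Theta(\log n)$. Put

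$$\delta=\epsilon^7,\qquad m=2^p=\text{the least power of two}\ \ge\epsilon^{-8d}\sqrt\Lambda,\qquad M=m^2.\tag{2}$$

A triple $\tau$ has *anchor* $\tau_1$, diameter $\ell(\tau)$ and *shape* $v(\tau)=(\tau_2-\tau_1,\tau_3-\tau_1)$. Its cost depends only on its shape. Moving one of its points changes the cost by at most twice the distance moved. Let $\sigma=2$ for $T\Delta$ and $\sigma=1$ for $S\Delta$. Whenever $\{h,h',h''\}=\{1,2,3\}$, the triangle inequality gives

$$\sigma\ell(\tau)\le c(\tau)\le\sigma\big(\|\tau_h-\tau_{h'}\|+\|\tau_h-\tau_{h''}\|\big).\tag{3}$$

Our measures are signed and finitely supported. We write $[x]$ for the unit mass at $x$, and $z(\varphi)=\int\varphi\,dz$. If $z$ has total mass zero, let $\|z\|_*$ be the maximum of $z(\varphi)$ over 1-Lipschitz functions $\varphi$. By Kantorovich–Rubinstein duality (Villani, 2003), this is the least cost of transporting the positive part of $z$ to its negative part. For the difference of two multisets of equal size, it is the length of a shortest perfect matching between them.

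From now on, $F$ is an optimal solution of the prepared instance and $A$ is the solution returned for it by $H$. The algorithm knows the measure

$$\rho=\sum_{\tau\in A}\lceil\ell(\tau)\rceil\,[\tau_1],$$

whose total mass is $O(\mathrm{OPT})$. For a family $X$ of triples and $\alpha\in\{2,3\}$, put $\partial_\alpha X=\sum_{\tau\in X}([\tau_\alpha]-[\tau_1])$. Then

$$\partial_\alpha X=\partial_\alpha A\quad\text{for every feasible solution }X.\tag{4}$$

The next lemma will be used twice. Here $|\cdot|$ denotes Euclidean length.

**Lemma 1.** (a) *Let vectors $V_i=(x_i,y_i)$, with $x_i$ scalar, have sum $V=(x,y)$, where $x>0$ and $|y|\le bx$. With $D=\sum|V_i|-|V|$,*

$$\sum_i\Big|y_i-\frac{x_i}{x}y\Big|\le(1+b)\Big(2D\sum_i|V_i|\Big)^{1/2}.$$

(b) *Let finitely many vectors $V_e$, of total length $\Omega$, be attached to points of $\mathbb R^d$. For $j\in\mathbb Z$, let $\mathcal P_j$ be a partition of $\mathbb R^d$ and $E_j$ a set of indices, with $E_{j-1}\subseteq E_j$. Let $V_j(Z)$ be the sum of the $V_e$, $e\in E_j$, attached to points of $Z$. For every integer $b\ge1$ and every finite interval of values of $j$,*

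$$\sum_j\Big(\sum_{Z\in\mathcal P_{j-b}}|V_j(Z)|-\sum_{Z\in\mathcal P_j}|V_j(Z)|\Big)\le2b\,\Omega.$$

**Proof.** (a) The component of $V_i$ orthogonal to $V$ has squared length at most $2|V_i|D_i$, where $D_i=|V_i|-\langle V_i,V/|V|\rangle$ and $\sum D_i=D$. The map $(x',y')\mapsto y'-x'y/x$ vanishes on $V$ and has norm at most $1+b$. Now apply the Cauchy–Schwarz inequality.

(b) Let $\Psi_j=\sum_{Z\in\mathcal P_j}|V_j(Z)|\in[0,\Omega]$. The $j$-th term is at most $\Psi_{j-b}-\Psi_j+\sum_{e\in E_j\setminus E_{j-b}}|V_e|$. The differences sum to at most $b\Omega$, and so do the remaining terms. □

## 3. Structure of near-optimal solutions

We show that, where the small triples of $F$ weigh much more than $A$, they can usually be replaced by triples of $A$ and a few others.

Translate the dyadic grid by an integer vector, and call its half-open cubes of side $2^j$, $0\le j\le\Lambda$, *tiles*. A set *cuts* a triple if it contains some but not all of its points. For a tile $C$ of side $R$, put

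$$s=R/M,\qquad r=R/M^2.$$

Let $F_C$ consist of the triples of $F$ anchored in $C$ with diameter at most $r$. Put $\mu=\sum_{\tau\in F_C}\ell(\tau)[\tau_1]$ and $W=W(C)=\mu(C)$. For $Z\subseteq C$, let $v(Z)$ be the sum of the shapes of the triples of $F_C$ anchored in $Z$.

The *irregularity* $\operatorname{irr}(C)$ is the sum of three terms:

1. $\sum_{C'}|(\mu(C'),v(C'))|-|(\mu(C),v(C))|$, where $C'$ runs over the dyadic subcubes of $C$ of side $r$;
2. $s$ times the number of triples of $F$ and $A$ cut by $C$;
3. the total diameter of the triples of $F$ and $A$ that lie in $C$ and have diameter greater than $r$.

Summed over all tiles, the first term is $O(\log M)\mathrm{OPT}$ by Lemma 1(b). So is the third, since each triple contributes for $O(\log M)$ values of $R$. If the translation is uniform in $\{0,\dots,2^\Lambda-1\}^d$, a triple $\tau$ is cut by tiles of side $R$ with probability at most $d\ell(\tau)/R$. The second term thus has expected sum $O(\Lambda/M)\mathrm{OPT}$. We fix a translation for which

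$$\sum_C\operatorname{irr}(C)=O(\log M)\,\mathrm{OPT}.\tag{5}$$

Call $C$ *replaceable* if $W>0$, $\rho(C)\le\delta W$ and $\operatorname{irr}(C)\le\delta^2W$.

**Lemma 2.** *If $C$ is replaceable, the points of $F_C$ can be repartitioned into triples of total cost at most $c(F_C)+O(\epsilon W)$, all but $O(W/r)$ of which belong to $A$.*

**Proof.** Put $u=(u_2,u_3)=v(C)/W$ and $u_1=0$. The points $u_1,u_2,u_3$ are at mutual distance at most 1. By Lemma 1(a),

$$\sum_{C'}|v(C')-\mu(C')u|=O(\delta W).\tag{6}$$

Let $U_\alpha=\sum_{\tau\in F_C}[\tau_\alpha]$. If $\psi$ is $O(1)$-Lipschitz and $|\psi|=O(s)$, then

$$(U_\alpha-U_1)(\psi)=O(\delta W).\tag{7}$$

To see this, apply (4) for $F$ to the function $\psi1_C$. Triples of $A$ inside $C$ contribute $O(\rho(C))$. Triples of $F\setminus F_C$ inside $C$ contribute $O(\operatorname{irr}(C))$. Each cut triple contributes $O(s)$, whether $\psi$ or $\psi1_C$ is used.

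For an $O(1)$-Lipschitz function $\varphi$, let $\tilde\varphi$ be its convolution with a fixed smooth probability kernel, scaled to radius $\delta s$. This does not increase the Lipschitz constant. Also $|\varphi-\tilde\varphi|=O(\delta s)$, and $\nabla\tilde\varphi$ varies by $O(r/(\delta s))=O(\delta)$ over distances $O(r)$. Writing $D_y$ for the derivative along $y$, we obtain

$$(U_\alpha-U_1)(\varphi)=(U_\alpha-U_1)(\tilde\varphi)+O(\delta W)=\mu(D_{u_\alpha}\tilde\varphi)+O(\delta W)\tag{8}$$

(the first equality is (7) for $\varphi-\tilde\varphi$; the second follows from (6) after linearizing $\tilde\varphi$ on each $C'$). By (7) and (8),

$$\mu(D_{u_\alpha}\tilde\varphi)=O(\delta W)\quad\text{if, in addition, }|\varphi|=O(s).\tag{9}$$

Call a triple of $A$ *available* if all its points are points of $F_C$. The available triples have total cost $O(\delta W)$. Consider an anchor of $F_C$ whose triple in $A$ is unavailable. That triple is cut by $C$, or it shares a point of $C$ with a triple of $F\setminus F_C$. Hence there are only $O(\operatorname{irr}(C)/r)=O(W/r)$ such anchors.

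*Case 1: one of $u_2,u_3$ is within distance $\epsilon$ of the span of the other.* The three points $u_h$ are then nearly collinear. For the middle one,

$$\|u_h-u_{h'}\|+\|u_h-u_{h''}\|\le1+O(\epsilon).$$

By (8), $\|U_h-U_{h'}\|_*\le\|u_h-u_{h'}\|W+O(\delta W)$, and likewise for $h''$. Take all available triples. Removing their points changes these norms by $O(\delta W)$. Match the remaining points of the $h$-th set optimally with those of each other set. By (3), the total cost is at most $\sigma W+O(\epsilon W)\le c(F_C)+O(\epsilon W)$, as required.

*Case 2: otherwise.* Now $u_2,u_3$ span a plane $\Pi$, and both have norm greater than $\epsilon$. Every $y\in\Pi$ with $\|y\|=O(1)$ is a combination of them with coefficients $O(1/\epsilon)$. For such $y$ and any 1-Lipschitz $\varphi$,

$$\begin{aligned}\frac1s\int\big(\varphi(x+sy)-\varphi(x)\big)\,d\mu(x)&=\int_0^1\!\!\int D_y\tilde\varphi(x+\xi sy)\,d\mu(x)\,d\xi+O(\delta W)\\&=\mu(D_y\tilde\varphi)+O(\epsilon^6W)\end{aligned}\tag{10}$$

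(the last step applies (9) to $\varphi(\cdot+\xi sy)-\varphi$).

We shall replace $F_C$ by about $W/s$ large triples parallel to $\Pi$. Their number must be an integer in each small region, so we first show that $\mu$ is locally large. Call $x$ *light* if $\mu\{x':|x'-x|_\infty\le\epsilon s\}<s/\epsilon$. We claim that

$$\mu(\text{light points})=O(\epsilon W).\tag{11}$$

Divide $C$ into *parts* by a randomly translated grid of spacing $t=\epsilon^5s$. In expectation, the parts cut $O(W/t)$ triples of $F$ and $A$. Also in expectation, the cubes $C'$ not contained in a single part have $\mu$-mass $O(Wr/t)=O(\delta W)$. Fix a grid satisfying both bounds. Then (6) gives $\sum_Z|v(Z)-\mu(Z)u|=O(\delta W)$, the sum being over parts. There are three kinds of parts.

- If $Z$ cuts no triple, the triples of $F$ inside $Z$ and those of $A$ inside $Z$ have the same sum of shapes. Over these parts, $\sum|v(Z)|=O(\rho(C)+\operatorname{irr}(C))=O(\delta W)$. Since $\|u_2\|>\epsilon$, their total mass is $O(\delta W/\epsilon)$.
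- There are $O(W/t)$ other parts. Those with $\mu(Z)\le\epsilon t$ have total mass $O(\epsilon W)$.
- At most $W/(\epsilon t)$ parts remain. Let $N$ be the set of light anchors in them.

Suppose $N$ is nonempty. Put $\varphi=(t-\operatorname{dist}(\cdot,N))^+$, and choose $y$ uniformly in $\{y\in\Pi:|y|_\infty\le\epsilon/2\}$. By (9) and (10),

$$t\mu(N)\le\mu(\varphi)\le\mathbb E\int\varphi(x+sy)\,d\mu(x)+O(\epsilon^6sW).$$

Choose one point $x_0\in N$ in each part meeting $N$. If $\varphi(x+sy)>0$, then $|x+sy-x_0|_\infty\le2t$ for one of these points. For given $x$ and $x_0$, this event requires $|x-x_0|_\infty\le\epsilon s$, and it has probability $O((t/(\epsilon s))^2)=O(\epsilon^8)$. As $x_0$ is light, the expectation above is at most

$$t\cdot\frac W{\epsilon t}\cdot\frac s\epsilon\cdot O(\epsilon^8)=O(\epsilon^6sW).$$

Thus $\mu(N)=O(\epsilon W)$, which proves (11).

Next, choose shapes $y^h=(y^h_2,y^h_3)\in\Pi^2$, $h=1,2,3$, such that

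$$\sum_hy^h=u,\qquad W\sum_hc(y^h)\le c(F_C).\tag{12}$$

For $T\Delta$, take $y^1=u$ and $y^2=y^3=0$; the perimeter is a norm on shapes. For $S\Delta$, classify the triples of $F_C$ by the vertex $h$ at which their two shortest sides meet. Sum the shapes in class $h$, divide by $W$, and project both vectors orthogonally onto $\Pi$. By (G), this projection increases no length, so (12) holds. In both cases $|y^h|=O(1)$.

Partition $C$ into cubes $Z$ of side $\epsilon s$. Each contains at least $\mu(Z)/r$ anchors of $F_C$. In each $Z$, select three disjoint sets of $\lfloor\mu(Z)/s\rfloor$ anchors. At an anchor in the $h$-th set, place a virtual triple of shape $sy^h$. At every unselected anchor, place one of shape zero. By (12), these triples cost at most $c(F_C)$.

Only $O(\epsilon W/s)$ cubes $Z$ contain a point that is not light. Together with (11), this gives

$$\sum_Z\big(\mu(Z)-s\lfloor\mu(Z)/s\rfloor\big)=O(\epsilon W).$$

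For 1-Lipschitz $\varphi$, the function $f(x)=\varphi(x+sy^h_\alpha)-\varphi(x)$ is 2-Lipschitz and $O(s)$ in absolute value. Its sum over the anchors selected for $h$ is therefore $\mu(f)/s+O(\epsilon W)$. Let $U'_\alpha$ be the counting measure of the $\alpha$-th points of the virtual triples. Then

$$(U'_\alpha-U_1)(\varphi)=\mu(D_{u_\alpha}\tilde\varphi)+O(\epsilon W)=(U_\alpha-U_1)(\varphi)+O(\epsilon W)$$

(use (10) and (12), and then (8)). Hence $\|U'_\alpha-U_\alpha\|_*=O(\epsilon W)$.

Take the available triples whose anchors are unselected, and discard the virtual triples at those anchors. This changes the two norms by $O(\delta W)$. Match the remaining points of $J$ and $K$ in $F_C$ optimally to the remaining virtual points. The resulting partition has the required cost, and at most $O(W/r)+3W/s$ of its triples lie outside $A$. □

For a feasible solution $B$ and a tile $C$, let $\ell_B(C)$ be the total diameter of the triples of $B$ that are anchored in $C$ and have diameter at most the side of $C$.

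**Theorem 1.** *Under* (G), *there are a feasible solution $B$ and a number $\kappa=O(1/\delta)$ such that $c(B)\le(1+O(\epsilon))\mathrm{OPT}$ and*

$$\sum_C\big(\ell_B(C)-\kappa\rho(C)\big)^+=O(\delta^{-2}\log M)\,\mathrm{OPT}.\tag{13}$$

**Proof.** Obtain $B$ from $F$ by applying Lemma 2 to every maximal replaceable tile $C^*$. The families $F_{C^*}$ are disjoint, so the cost bound holds. We split the contributions to $\ell_B(C)$ into four groups.

- Triples of $A$ contribute at most $\rho(C)$.
- A retained triple of $F$ outside $F_C$ has diameter between $r$ and $R$. It contributes in this way to $O(\log M)$ tiles.
- Consider new triples outside $A$, created in a tile $C^*\supseteq C$ of side $R^*$. One of diameter greater than $R^*/M^3$ contributes to $O(\log M)$ such tiles $C$. By Lemma 2, the others have total diameter $O(W(C^*)/M)$, and each contributes to at most $\Lambda+1=O(M)$ tiles.
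- There remain retained triples of $F_C$, and new triples created in tiles $C^*\subsetneq C$. Since $F_C$ grows with $C$, they contribute $O(W(C))$, and they exist only if $C$ is not replaceable. In that case $W(C)\le\rho(C)/\delta+\operatorname{irr}(C)/\delta^2$.

The second and third groups contribute $O(\log M)\mathrm{OPT}$ in total. Choose $\kappa$ to absorb the multiples of $\rho(C)$, and apply (5). □

## 4. Approximation algorithms

The tiles and the solution $B$ are now fixed, and are used only in the analysis. The algorithm uses a second dyadic grid, translated by $-a$, where $a\in\{0,\dots,2^\Lambda-1\}^d$. Its half-open cubes of side $L=2^j$, $0\le j\le\Lambda+1$, are the *cells of level $j$*. One cell of level $\Lambda+1$, the root, contains all the points.

The *level of a triple* $\tau$ is the least $j\ge0$ with $\ell(\tau)\le2^j/\epsilon$. It is at most $\Lambda+1$. For a cell $Q$, let $A_Q$ and $B_Q$ consist of the triples of $A$ and $B$ that are anchored in $Q$ and have the same level as $Q$. Put

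$$z_{Q,\alpha}=\sum_{Q'\subseteq Q}(\partial_\alpha B_{Q'}-\partial_\alpha A_{Q'}).$$

By (4), this measure vanishes at the root. We shall approximate it by a member of a short list that is computed without knowing $B$.

An *$\omega$-vector* in $\mathbb R^N$ is a vector $2^bq$, where $q\in\mathbb Z^N$, $|q|_1\le2N\omega$, and $b$ is an integer with $|b|=O(\Lambda+\log(N\omega))$. There are $O(\omega)^N$ choices of $q$. Any vector $x$ whose entries have numerators and denominators $2^{O(\Lambda)}$ is within $\ell_1$-distance $|x|_1/\omega$ of an $\omega$-vector. Indeed, for $x\neq0$, truncate its entries to multiples of the largest power of two not exceeding $|x|_1/(N\omega)$. All vectors rounded below are of this kind.

Let $Q$ have side $L$ and lowest corner $o$. Put $m_0=\lceil m^{1/(2d)}\rceil$ and $\theta=\max(1,L/M)$. A *coarse word* is a measure on the points of $o+(L/m_0)\mathbb Z^d$ within $\ell_\infty$-distance $4L/\epsilon$ of $o$, whose masses form an $(m_0/\epsilon)$-vector.

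If $L\ge M^2$, the cell also has two *slabs* for each direction $k$. They are obtained by replacing its side $[o_k,o_k+L)$ with $[o_k,o_k+\theta)$ or with $[o_k+L,o_k+L+\theta)$. Dividing the other sides of a slab $P$ into $2^i$ equal parts gives its *boxes of depth $i$*, for $0\le i\le2p$. Boxes of depth $2p$ are cubes of side $\theta$.

For a child $b'$ of a box $b$, put $\lambda(b')=\rho(b')/\rho(b)$, or $\lambda(b')=2^{1-d}$ if $\rho(b)=0$. At depth $2p$, let $\pi_b$ be the unit mass at the lowest corner of $b$. At smaller depths, let $\pi_b=\sum_{b'}\lambda(b')\pi_{b'}$. Finally, put $\eta_P=\pi_P$ and $\eta_{b'}=\pi_{b'}-\pi_b$. A *slab word* is a measure

$$\theta^{-1}\sum_{i=0}^{p}\ \sum_{b\text{ of depth }i}x_b\,\eta_b$$

in which the coefficients of depth $i$ form a $4^{p-i}$-vector.

A *word* of $Q$ is the sum of a coarse word, one slab word for each slab, and the multiple of $[o]$ that makes the total mass zero. By (2), the logarithm of the number of words is

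$$O\Big((m_0/\epsilon)^d\log m+p^2+\sum_{i=0}^p2^{i(d-1)}(p-i+1)\Big)=O(m^{d-1}).\tag{14}$$

**Theorem 2.** *For some translation $a$, there are words $w_{Q,\alpha}$, equal to zero at the root, such that*

$$\sum_{Q,\alpha}\|z_{Q,\alpha}-w_{Q,\alpha}\|_*=O(\epsilon)\,\mathrm{OPT}.$$

**Proof.** Choose $a$ uniformly at random, and fix $\alpha$. For a cell $Q$, we measure errors on 1-Lipschitz functions $\varphi$ with $\varphi(o)=0$. Masses at $o$ can then be ignored, and $|\varphi|=O(L)$ near $Q$. An error is *negligible* if its expected sum over the cells of any one level is $O(\mathrm{OPT}/M)$.

Regard each triple $\tau$ of $B$ or $A$ of positive diameter as an edge $e$ from $e^-=\tau_1$ to $e^+=\tau_\alpha$. Give it the sign $\gamma_e=1$ for $B$ and $\gamma_e=-1$ for $A$. Write $\ell_e=\ell(\tau)$ and $\Delta_e\varphi=\varphi(e^+)-\varphi(e^-)$. Then $\sum\ell_e=O(\mathrm{OPT})$, and (4) says that $\sum\gamma_e\Delta_e\psi=0$ for every function $\psi$.

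At level $j\le\Lambda$, call an edge *short* if $\ell_e\le L/M^2$, *long* if $\ell_e>L/\epsilon$, and *medium* otherwise.

*Step 1: smoothing the cell.* Let $\chi_Q$ be the average of the translates of $1_Q$ by $\{0,\dots,\theta-1\}^d$. These functions sum to 1 over a level, and $\mathbb E\sum_Q|1_Q(x)-\chi_Q(x)|=O(1/M)$ for every integer point $x$. Up to a negligible error, therefore,

$$\begin{aligned}z_{Q,\alpha}(\varphi)&=\sum_{e\text{ not long}}\gamma_e\chi_Q(e^-)\Delta_e\varphi\\&=-\sum_{e\text{ not long}}\gamma_e\varphi(e^+)\Delta_e\chi_Q-\sum_{e\text{ long}}\gamma_e\Delta_e(\chi_Q\varphi)\end{aligned}\tag{15}$$

(the second equality is (4) for $\chi_Q\varphi$).

*Step 2: medium and long edges.* Their terms in (15) define a measure within $\ell_\infty$-distance $3L/\epsilon$ of $o$. Move its atoms to the coarse lattice and round to a coarse word. The error is $O(L/m_0)$ times its total variation.

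Over the cells of one level, an edge contributes $O(\min(1,\ell_e/L))$ to these variations in expectation, and it does so only if $L<M^2\ell_e$. The expected error over all levels is thus

$$O(\log M/m_0)\,\mathrm{OPT}.\tag{16}$$

*Step 3: short edges.* These exist only if $L\ge M^2$. For a direction $k$, put

$$g=\sum_{e\text{ short}}\gamma_e\,(e^+-e^-)_k\,[e^-].$$

We claim that, up to a negligible error, the short edges contribute to (15) the sum over the slabs $P$ of $Q$ of $\pm\theta^{-1}g|_P$. Here $k$ is the direction of $P$, and the sign is negative for the lower slab.

If no endpoint of $e$ lies in a slab, then $\Delta_e\chi_Q=0$ for all $Q$. Suppose next that both endpoints lie in one grid cube of side $\theta$, which belongs to a slab of exactly one direction $k$. Then $\Delta_e\chi_Q=\pm(e^+-e^-)_k/\theta$ for the two cells having that slab, and it is zero for the other cells. Replacing $\varphi(e^+)$ by $\varphi(e^-)$ costs $O(\ell_e^2/\theta)=O(\ell_e/M)$.

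In every remaining case, one of the following occurs:

- $e$ crosses one of the two large faces of a slab;
- $e$ meets a slab and crosses the grid of spacing $\theta$ in another direction;
- $e$ meets slabs of two directions.

Each event has probability $O(M^{-2})$ and causes an error $O(L\ell_e/\theta)=O(M\ell_e)$. This proves the claim.

*Step 4: coding a slab.* Put $x_P=g(P)$, and $x_{b'}=g(b')-\lambda(b')g(b)$ for a child $b'$ of $b$. Since $\sum_{b'}x_{b'}\eta_{b'}=\sum_{b'}g(b')\pi_{b'}-g(b)\pi_b$, we have

$$\sum_{\text{all }b}x_b\eta_b=\sum_{b\text{ of depth }2p}g(b)\pi_b.$$

The right side is obtained from $g|_P$ by moving atoms a distance $O(\theta)$. After division by $\theta$ this error is negligible, because an anchor lies in a slab with probability $O(1/M)$.

Round the coefficients of each depth $i\le p$ to a $4^{p-i}$-vector, and discard the others. At depth $i$ we have $|\eta_b(\varphi)|=O(L/2^i)$. We thus obtain a slab word with further error

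$$O(M/m)\sum_{i=0}^{2p}2^{-|i-p|}\sum_{b\text{ of depth }i}|x_b|.$$

The slabs of level $j$ and direction $k$, together with their translates by multiples of $\theta$ in that direction, partition the space. Define the $x_b$ in all these translates in the same way, and let $R_{ijk}$ be the sum of $|x_b|$ over all their boxes of depth $i$.

Condition on $a_k\bmod\theta$ and on the other coordinates of $a$. This fixes the partition, and each of its members is a slab (of two cells) with probability $1/M$. The expected total of the further errors is therefore

$$O(1/m)\sum_k\sum_{i=0}^{2p}2^{-|i-p|}\sum_j\mathbb E R_{ijk}.\tag{17}$$

*Step 5: summing over levels.* As $R_{0jk}=O(\mathrm{OPT})$, the terms with $i=0$ contribute $O(\Lambda/M)\mathrm{OPT}$. Fix $i\ge1$ and $k$. Put $\kappa'=2(\kappa+1)$ and $V(b)=(\kappa'\rho(b),g(b))$. For a box $b$ of depth $i-1$, let $D(b)=\sum_{b'}|V(b')|-|V(b)|\ge0$.

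The boxes of depth $i-1$ at level $j-1$ refine those of depth $i$ at level $j$; at the lowest level we extend the definition of the boxes by one step. Apply Lemma 1(b), with step one, to the atoms of $(\kappa'\rho,0)$ and the edge terms of $(0,g)$. Summing over all levels, we get $\sum D(b)=O(\mathrm{OPT}/\delta)$. At each level, moreover, $\sum|V(b')|=O(\mathrm{OPT}/\delta)$.

Consider first the boxes $b$ with $\rho(b)>0$ and $|g(b)|\le\kappa'\rho(b)$. By Lemma 1(a) and the Cauchy–Schwarz inequality, their children contribute $O(\sqrt\Lambda/\delta)\mathrm{OPT}$ to $\sum_jR_{ijk}$.

For any other box $b$, let $G(b)$ be the sum of $\ell_e$ over the short edges anchored in $b$, and let $G_B(b)$ be the part due to $B$. Then $G(b)\ge\kappa'\rho(b)$ and $G(b)\le G_B(b)+\rho(b)$, so

$$\sum_{b'}|x_{b'}|\le2G(b)\le4\big(G_B(b)-\kappa\rho(b)\big)^+.$$

This positive part is at most the sum of $(\ell_B(C)-\kappa\rho(C))^+$ over the tiles $C\subseteq b$ of side $L/M^2$, plus the part of $G_B(b)$ anchored outside these tiles. A tile of that side fails to lie in a single box with probability $O(1/M)$. By (13),

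$$\sum_j\mathbb ER_{ijk}=O\big(\delta^{-1}\sqrt\Lambda+\delta^{-2}\log M+\Lambda/M\big)\,\mathrm{OPT}.$$

Combining this with (16), (17) and the negligible errors gives an expected total error

$$O\Big(\frac\Lambda M+\frac{\log M}{m_0}+\frac{\sqrt\Lambda}{\delta m}+\frac{\log M}{\delta^2m}\Big)\mathrm{OPT}.$$

By (2), this is $O(\epsilon)\mathrm{OPT}$. Some translation does at least as well as the expected sum for $\alpha=2,3$. □

We can now describe the algorithm. Only cells meeting $I$ are used. A multiset $Y_Q$ is *admissible* for $Q$ if it consists of virtual triples $(o,o+y,o+y')$, with $y,y'\in L\mathbb Z^d$ and $|y|_\infty,|y'|_\infty\le L/\epsilon$. In addition, each multiplicity must be at most $n$ and of the form $q2^b$, with integers $0\le q\le2/\epsilon$ and $b\ge0$. There are $(\Lambda/\epsilon)^{O(\epsilon^{-2d})}=\exp(O(m))$ admissible multisets.

**Phase 1.** Prepare the instance as in Section 2, and compute $A$ and $\rho$.

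**Phase 2.** Choose a translation $a$, admissible multisets $Y_Q$, and words $w_{Q,\alpha}$ (zero at the root) so as to minimize

$$\sum_Q\Big(c(Y_Q)+8\beta(L_Q-1)|Y_Q|+2\sum_{\alpha=2}^3\Big\|w_{Q,\alpha}-\sum_{Q'\text{ child of }Q}w_{Q',\alpha}-\partial_\alpha Y_Q+\partial_\alpha A_Q\Big\|_*\Big),\tag{18}$$

where $L_Q$ is the side of $Q$, subject to

$$\sum_{Q'\subseteq Q}|Y_{Q'}|\le|I\cap Q|\quad\text{for all }Q.\tag{19}$$

**Phase 3.** Working upwards from level 0, translate each triple of $Y_Q$ so that its anchor becomes an unused point of $I\cap Q$. This is possible by (19). Give every point of $I$ left unused a virtual triple of shape zero. Match $J$ optimally to the second points of the virtual triples, and $K$ to their third points. Return the resulting solution.

**Theorem 3.** *Under* (G), *for every $\epsilon\in(0,1)$, problems $T\Delta$ and $S\Delta$ in $\mathbb R^d$ have a deterministic $\epsilon$-approximate algorithm with running time* (1). *In particular, there is a polynomial-time approximation scheme for $T\Delta$ in every normed 3-space, and for $S\Delta$ in Euclidean 3-space.*

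**Proof.** We first show that the output costs at most (18). For fixed $\alpha$, the measures inside the norms in (18) sum to $\partial_\alpha A-\sum_Q\partial_\alpha Y_Q$. Translating one triple of $Y_Q$ in Phase 3 changes this measure by at most $2\beta(L_Q-1)$ in norm. After all translations, it is the counting measure of $J$ (or $K$) minus that of the corresponding virtual points. Its norm is then the length of the matching in Phase 3. Replacing virtual points by their partners adds at most twice that length to the cost, which gives (18).

Next we bound the minimum of (18). Take the translation and words of Theorem 2. Move each $\tau\in B_Q$ to the corner of $Q$, and truncate the coordinates of its shape to multiples of $L$. Its points move by $O(L-1)=O(\epsilon\ell(\tau))$, by the definition of its level.

Round each multiplicity down to an admissible value, and call the result $Y_Q$. This discards at most a fraction $\epsilon$ of the triples of each shape. Thus (19) holds, and

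$$c(Y_Q)+8\beta(L-1)|Y_Q|+2\sum_\alpha\|\partial_\alpha B_Q-\partial_\alpha Y_Q\|_*\le(1+O(\epsilon))\,c(B_Q).$$

By definition, $z_{Q,\alpha}-\sum_{Q'\text{ child of }Q}z_{Q',\alpha}=\partial_\alpha B_Q-\partial_\alpha A_Q$. Hence (18) is at most

$$(1+O(\epsilon))\,c(B)+4\sum_{Q,\alpha}\|z_{Q,\alpha}-w_{Q,\alpha}\|_*\le(1+O(\epsilon))\,\mathrm{OPT}$$

(the inequality follows from Theorems 1 and 2).

Finally, there are $2^{d\Lambda}=n^{O(1)}$ translations, each with $O(n\Lambda)$ cells meeting $I$. For each translation, Phase 2 is solved by dynamic programming on the tree of cells. A state of $Q$ consists of its two words and the left side of (19). We enumerate the state of $Q$, the states of its at most $2^d$ children, and $Y_Q$. Evaluating a term of (18) takes two transportation problems of size polynomial in $n$ and $M$. By (14), the total time is $n^{O(1)}\exp(O(m^{d-1}))$, which is (1). Dividing $\epsilon$ by a constant completes the proof. □

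## 5. Concluding remarks

Theorem 3 concerns normed spaces of fixed dimension, and it does not lower the ratio $\frac43$ for arbitrary metrics. Its running time is not polynomial for $d\ge4$. The restriction on the norm for $S\Delta$ is used only in (12), where a projection onto a plane must not increase lengths. We have not settled $S\Delta$ for other norms in 3-space. The powers of $\epsilon$ have not been optimized, and they are far too large for the scheme to compete with $H$ in practice.
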